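\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\FL}{\mathscr{F}L^{q_1,q_2}}
\newcommand{\W}{W_{n_1,p_1}^{n_2,p_2}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Space-Time Approximation Rate\\
for Shallow Neural Networks in Fourier-Lebesgue Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shallow neural networks of width $N$ approximate functions with enough Fourier decay at the rate $N^{-1/2}$. Abdeljawad and Dittrich established this rate for two blocks of variables, with targets in anisotropic weighted Fourier-Lebesgue spaces and the error measured in Bochner-Sobolev norms. We give a short and elementary proof of their theorem. First, we write one fixed, compactly supported bump function as an absolutely convergent superposition of neurons. On a bounded domain, a plane wave involves only a bounded range of translates of this bump. The target is therefore the mean of a uniformly bounded random neuron, and a scalar moment estimate yields the rate. The proof rests on Fourier inversion, Fubini's theorem and H\"older's inequality. It bounds the $\ell_1$-norm of the outer weights independently of $N$, and it needs neither regularity of the domains nor an ordering of the integrability exponents.
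\end{abstract}

\noindent{\small\textbf{Mathematics Subject Classification} 41A25 $\cdot$ 41A30 $\cdot$ 41A46 $\cdot$ 46E35 $\cdot$ 68T07}

\section{Introduction}

Networks with one hidden layer are the basic model in the approximation theory of neural networks. Barron \cite{Barron} showed that a function whose Fourier transform has a finite first moment is approximated in $L^2$ at the rate $N^{-1/2}$ by sigmoidal networks with $N$ neurons, in every dimension. His method is to write the target as an average of neurons and to sample from this average, an argument due to Maurey \cite{Pisier}. Hornik, Stinchcombe, White and Auer \cite{HSWA} extended it to derivatives. Siegel and Xu \cite[Theorem 2]{SX} obtained the rate in Hilbert-Sobolev norms for activation functions with integrable polynomial decay.

For evolution equations one wants to treat the regularity and integrability in time separately from those in space. To this end, Abdeljawad and Dittrich \cite{AD} introduced networks with two blocks of variables. Their main result \cite[Theorem 3.9]{AD} is the rate $N^{-1/2}$ in Bochner-Sobolev norms. Space-time rates in Hilbert norms have since been derived for scalar activations and fractional parabolic equations by Choi, Lim, Seo, Sim and Song \cite{Choi}.

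The proofs in \cite{SX,AD}, and those of the later variants \cite{AD2,ACC}, start from an identity that goes back to Irie and Miyake \cite{IM}. In one variable it reads
\begin{equation}\label{eq:IM}
 \int_{\R}\sigma(t+s)e^{-\ii\tau s}\,ds=\sqrt{2\pi}\,\hat\sigma(\tau)\,e^{\ii\tau t}.
\end{equation}
It expresses a plane wave through translates of the activation $\sigma$. However, the measure $ds$ has infinite mass and cannot be sampled. The remedy of \cite{SX,AD} is to rescale each neuron by a weight that depends on its frequency, its bias, the domain and the tails of $\sigma$. One then has to estimate both the new measure and the rescaled neurons.

\subsection{Contribution and Outline}

This difficulty is absent when $\sigma$ has compact support, because for bounded $t$ only a bounded range of $s$ contributes to \eqref{eq:IM}. Our observation is that a single exact identity, which involves neither the target nor the domain, reduces the general case to this one. For one time variable the result is as follows; the general statement is Theorem~\ref{thm:main}.

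\begin{theorem}\label{thm:intro}
Let $1\le q_i\le2$ and $1\le p_i<\infty$ for $i\in\{1,2\}$, let $T>0$, and let
\[
 \tilde\omega(\tau,\xi)\gtrsim
 \br{\tau}^{n_1+1+2(1-1/q_1)}\br{\xi}^{n_2+1+(d+1)(1-1/q_2)}
 \qquad\text{on }\R\times\R^d.
\]
Suppose that $\sigma\ne0$ satisfies $|\partial_1^{j}\partial_2^{l}\sigma(t)|\lesssim\br{t_1}^{-\gamma_1}\br{t_2}^{-\gamma_2}$ for $j\le n_1$, $l\le n_2$ and some $\gamma_1,\gamma_2>1$. Then for every $u\in\FL(\tilde\omega)$ and every $N\in\mathbf N$ there is a two-block network $u_N$ of width $N$ with
\[
 \|u-u_N\|_{\W([0,T],[-1,1]^d)}
 \le CN^{-1/2}\,T^{1/p_1}2^{d/p_2}\,\|u\|_{\FL(\tilde\omega)},
\]
whose outer weights have $\ell_1$-norm at most $C_0\|u\|_{\FL(\tilde\omega)}$. The constants $C$ and $C_0$ do not depend on $u$ or $N$.
\end{theorem}

Compared with \cite{AD}, the argument is simpler in three places.
\begin{enumerate}
\item There is no rescaled dictionary and no estimate of the tails of $\sigma$. The representing measure is finite from the start, and its mass is a product that can be read off.
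\item No embedding into the Bochner-Sobolev space has to be proved beforehand. In \cite{AD} that step uses mollified characteristic functions, the Hausdorff-Young and Young inequalities in mixed norms, and a density argument. It is also the source of the assumptions $p_1\le p_2$, $\chi_U\in\mathscr FL^{p_1'}$ and $\chi_V\in\mathscr FL^{p_2'}$, which we can drop.
\item Variation spaces and the Rademacher type of Bochner-Sobolev spaces are not used. The sampling step is a count of terms in a scalar moment.
\end{enumerate}
The proof also settles a point about the outer weights. The statement of \cite[Theorem 3.9]{AD} bounds their $\ell_1$-norm uniformly in $N$. The proof given there obtains this bound for the rescaled neurons, whose scaling factors are unbounded in the bias. We obtain it for the original neurons, as the statement requires.

The individual tools are known. The identity for the bump (Lemma~\ref{lem:bump}) is a two-parameter form of Calder\'on's reproducing formula \cite{Calderon}, which appears in network theory as the ridgelet inversion formula of Murata \cite{Murata} and Cand\`es \cite{Candes}; see \cite{SM} for non-integrable activations. Neufeld and Schmocker \cite{NS} apply that formula to the target itself and obtain rates in terms of a weighted norm of its ridgelet transform. Replacing one activation by a superposition of another is done in \cite[Corollary 1]{SX} for finite sums and by Heeringa, Spek, Schwenninger and Brune \cite[Theorem 1]{HSSB} for integrals. What we add is to apply the reproducing formula to one compactly supported bump only. Its kernel is then a Schwartz function and requires no further estimate.

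Section~\ref{sec:prelim} contains the definitions and the sampling estimate. In Section~\ref{sec:main} we prove the theorem and then discuss the constant and the assumptions on the activation function.

\subsection{Notation}

We write $\br{x}=(1+|x|^2)^{1/2}$, $\mathbf Z_+=\{0,1,2,\dots\}$, and $\mathscr S$ for the Schwartz space. A set $E$ has Lebesgue measure $|E|$ and characteristic function $\chi_E$. The index $i\in\{1,2\}$ labels the two blocks, and $\ii$ is the imaginary unit. For $a,t\in\R^2$ we put $at:=(a_1t_1,a_2t_2)$, whereas $a\cdot t$ is the scalar product. The Fourier transform on $\R^d$ is $\hat f(\xi)=(2\pi)^{-d/2}\int f(x)e^{-\ii x\cdot\xi}\,dx$. Derivatives are weak derivatives.

\section{Preliminaries}\label{sec:prelim}

We use the spaces and networks of \cite{AD}. From now on, $d_i\in\mathbf N$, $d=d_1+d_2$, $n_i\in\mathbf Z_+$ and $1\le p_i<\infty$. The sets $U\subset\R^{d_1}$ and $V\subset\R^{d_2}$ are bounded, measurable and of positive measure. We fix radii $R_1,R_2$ such that
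\[
 U\times V\subset B:=\{(x_1,x_2)\in\R^{d_1}\times\R^{d_2}:|x_1|<R_1,\ |x_2|<R_2\}.
\]

\subsection{Anisotropic Weighted Fourier-Lebesgue Spaces}

A weight is a positive measurable function. It is called \emph{elliptic} with respect to a second weight if it is bounded below by a positive multiple of that weight.

\begin{definition}[Fourier-Lebesgue Space]
For a weight $\omega$ and $1\le q_i<\infty$, the space $\FL(\omega)$ is the set of $f\in L^1(\R^{d_1}\times\R^{d_2})$ with
\[
 \|f\|_{\FL(\omega)}:=\bigg(\int_{\R^{d_1}}\Big(\int_{\R^{d_2}}
 |\omega\hat f|^{q_2}\,d\xi_2\Big)^{q_1/q_2}d\xi_1\bigg)^{1/q_1}<\infty .
\]
\end{definition}

\subsection{Bochner-Sobolev Spaces}

Let $I$ be the set of pairs of multi-indices $\alpha=(\alpha_1,\alpha_2)\in\mathbf Z_+^{d_1}\times\mathbf Z_+^{d_2}$ with $|\alpha_i|\le n_i$, and write $\partial^\alpha=\partial_{x_1}^{\alpha_1}\partial_{x_2}^{\alpha_2}$. We take derivatives on the open set $B$ and then restrict them to $U\times V$.

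\begin{definition}[Bochner-Sobolev Norm]
For a function $h$ with derivatives $\partial^\alpha h$, $\alpha\in I$, we set
\[
 \|h\|_{\W(U,V)}:=\bigg(\sum_{|\alpha_1|\le n_1}\int_U\Big(\sum_{|\alpha_2|\le n_2}
 \int_V|\partial^\alpha h|^{p_2}\,dx_2\Big)^{p_1/p_2}dx_1\bigg)^{1/p_1}.
\]
For a weight $\vartheta$ on $\R^2$, the space $W_{m_1,\infty}^{m_2,\infty}(\vartheta;\R^2)$ consists of all $\sigma:\R^2\to\R$ with $\vartheta\,\partial_1^j\partial_2^l\sigma\in L^\infty$ for $0\le j\le m_1$ and $0\le l\le m_2$.
\end{definition}

Let $p\ge\max\{p_1,p_2\}$. The triangle inequality, followed by H\"older's inequality on $V$ and on $U$, gives
\begin{equation}\label{eq:norm}
 \|h\|_{\W(U,V)}\le|U|^{1/p_1}|V|^{1/p_2}\sum_{\alpha\in I}
 \Big(\frac1{|U||V|}\int_{U\times V}|\partial^\alpha h|^p\,dx\Big)^{1/p}.
\end{equation}

\subsection{Networks and Approximation Rate}\label{sec:networks}

The dictionary $\mathbb D_\sigma^{d_1,d_2}$ consists of the \emph{neurons}
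\[
 h(x)=\sigma(w_1\cdot x_1+b_1,\ w_2\cdot x_2+b_2),\qquad w_i\in\R^{d_i},\quad b_i\in\R .
\]
The networks of width $N$ with outer weights bounded by $M$ form the set
\[
 \Sigma_{N,M}(\mathbb D_\sigma^{d_1,d_2}):=\Big\{\sum_{j=1}^N\lambda_jh_j:
 h_j\in\mathbb D_\sigma^{d_1,d_2},\ \sum_{j=1}^N|\lambda_j|\le M\Big\}.
\]
The $\lambda_j$ are required to be real when the target is real, and may be complex otherwise.

All our activation functions satisfy
\begin{equation}\label{eq:S}
 S:=\max_{0\le j\le n_1,\ 0\le l\le n_2}\|\partial_1^j\partial_2^l\sigma\|_{L^\infty}<\infty,
\end{equation}
and we fix Borel representatives of these derivatives that are bounded by $S$. If $w_1,w_2\neq0$, we may take $w_i\cdot x_i+b_i$ as the first coordinate of the $i$-th block. This shows that the choice of representatives affects $h$ only on a null set, and that
\begin{equation}\label{eq:chain}
 \partial^\alpha h(x)=w_1^{\alpha_1}w_2^{\alpha_2}\,
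 \big(\partial_1^{|\alpha_1|}\partial_2^{|\alpha_2|}\sigma\big)(w_1\cdot x_1+b_1,\ w_2\cdot x_2+b_2),
 \qquad\alpha\in I.
\end{equation}

For uniformly bounded functions, Maurey's argument can be carried out point by point.

\begin{lemma}[Sampling]\label{lem:sampling}
Let $X$ be a random function on $B$ whose derivatives $\partial^\alpha X$, $\alpha\in I$, are jointly measurable and bounded in modulus by a constant $L$. Let $f=\E X$, let $X_1,\dots,X_N$ be independent copies of $X$, and let $r=\lceil\max\{p_1,p_2\}/2\rceil$. Then
\[
 \E\Big\|f-\frac1N\sum_{j=1}^NX_j\Big\|_{\W(U,V)}
 \le 2rL\,(\#I)\,N^{-1/2}\,|U|^{1/p_1}|V|^{1/p_2}.
\]
\end{lemma}

\begin{proof}
Pairing with a test function and using Fubini's theorem shows that $\partial^\alpha f=\E\,\partial^\alpha X$ for $\alpha\in I$. For fixed $\alpha$ and $x$, the variables $Y_j=\partial^\alpha X_j(x)-\E\,\partial^\alpha X(x)$ are independent, centred and bounded by $2L$. Expand
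\[
 \E\Big|\sum_{j=1}^NY_j\Big|^{2r}
 =\sum_{j_1,\dots,j_{2r}}\E\big[Y_{j_1}\cdots Y_{j_r}\overline{Y_{j_{r+1}}\cdots Y_{j_{2r}}}\big].
\]
A term vanishes if some index occurs exactly once. Every other tuple takes at most $r$ different values, so there are at most $N^rr^{2r}$ such tuples. Hence $\E|N^{-1}\sum_jY_j|^{2r}\le(2rLN^{-1/2})^{2r}$. Now take expectations in \eqref{eq:norm} with $p=2r$, and use $\E(Z^{1/p})\le(\E Z)^{1/p}$ for $Z\ge0$.
\end{proof}

\section{Convergence Rates in Bochner-Sobolev Norms}\label{sec:main}

We need one lemma on the target function and one on the activation function.

\subsection{Inclusion of Fourier-Lebesgue Spaces in a Spectral Barron Space}

Let $\omega$ be a weight with $\br{\xi_1}^{n_1}\br{\xi_2}^{n_2}\le c_\omega\,\omega(\xi)$, and define
\begin{equation}\label{eq:omega}
 \tilde\omega(\xi):=\omega(\xi)\,\br{\xi_1}^{(d_1+1)(1-1/q_1)+1}\br{\xi_2}^{(d_2+1)(1-1/q_2)+1}.
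\end{equation}
The following bound is obtained in \cite{AD} from Jensen's inequality.

\begin{lemma}[Inclusion]\label{lem:holder}
Let $J_i:=\int_{\R^{d_i}}\br{\xi_i}^{-d_i-1}d\xi_i<\infty$ and $C_\omega:=c_\omega J_1^{1-1/q_1}J_2^{1-1/q_2}$. Then
\[
 \|f\|_{\mathscr B}:=\int_{\R^d}\br{\xi_1}^{n_1+1}\br{\xi_2}^{n_2+1}|\hat f(\xi)|\,d\xi
 \le C_\omega\|f\|_{\FL(\tilde\omega)}.
\]
\end{lemma}

\begin{proof}
The integrand is at most $c_\omega\,\tilde\omega|\hat f|\prod_i\br{\xi_i}^{-(d_i+1)(1-1/q_i)}$. Apply H\"older's inequality in $\xi_2$ and then in $\xi_1$.
\end{proof}

\subsection{Representation of a Bump Function}

Consider the following condition on a bounded function $\sigma$:
\begin{equation}\label{eq:adm}
 \int_{\R^2}\sigma(u)\hat\varphi(u)\,du=1
 \quad\text{for some }\varphi\in C_c^\infty\big((\R\setminus\{0\})^2\big).
\end{equation}
It holds whenever $\sigma\in L^1\setminus\{0\}$. Indeed, in that case $\int\sigma\hat\varphi=\int\hat\sigma\varphi$, and the continuous function $\hat\sigma\neq0$ cannot vanish everywhere off the axes.

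\begin{lemma}[Reproducing Formula]\label{lem:bump}
Let $\sigma\in L^\infty(\R^2)$ satisfy \eqref{eq:adm}. For every $g\in\mathscr S(\R^2)$ there is a $k\in\mathscr S(\R^2\times\R^2)$ such that
\[
 g(t)=\int_{\R^2}\int_{\R^2}k(a,b)\,\sigma(at+b)\,da\,db\qquad\text{for all }t\in\R^2 .
\]
\end{lemma}

\begin{proof}
On the compact support of $\varphi$, both $|\tau_1|$ and $|\tau_2|$ are bounded away from zero, so $|\tau a|\gtrsim|a|$ there. Thus $(a,\tau)\mapsto\varphi(\tau)|\tau_1\tau_2|\,\hat g(\tau a)$ is a Schwartz function, and so is its partial Fourier transform
\[
 k(a,b):=\frac1{(2\pi)^2}\int_{\R^2}\varphi(\tau)|\tau_1\tau_2|\,\hat g(\tau a)\,e^{-\ii\tau\cdot b}\,d\tau .
\]
By Fubini's theorem, the substitution $\eta=\tau a$ and Fourier inversion,
\[
 \int_{\R^2}k(a,u-at)\,da
 =\frac1{(2\pi)^2}\int_{\R^2}\varphi(\tau)e^{-\ii\tau\cdot u}\,d\tau
 \int_{\R^2}\hat g(\eta)e^{\ii\eta\cdot t}\,d\eta
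 =\hat\varphi(u)\,g(t).
\]
Multiply by $\sigma(u)$, integrate over $u$, and substitute $b=u-at$. The double integral converges absolutely because $k\in L^1$ and $\sigma\in L^\infty$.
\end{proof}

\subsection{Approximation of Fourier-Lebesgue Spaces}

The next theorem contains \cite[Theorem 3.9]{AD}. Theorem~\ref{thm:intro} is the case in which $U$ is an interval and $V$ is a cube.

\begin{theorem}\label{thm:main}
For $i\in\{1,2\}$ let $d_i\in\mathbf N$, let $m_i\ge n_i\ge0$ be integers, and let $1\le q_i\le2$ and $1\le p_i<\infty$. Let $U\subset\R^{d_1}$ and $V\subset\R^{d_2}$ be bounded measurable sets of positive measure. Suppose that $\vartheta$ is elliptic with respect to $\br{t_1}^{\gamma_1}\br{t_2}^{\gamma_2}$ for some $\gamma_1,\gamma_2>1$, and that $\omega$ is elliptic with respect to $\br{\xi_1}^{n_1}\br{\xi_2}^{n_2}$. Define $\tilde\omega$ by \eqref{eq:omega}, and let $\sigma\in W_{m_1,\infty}^{m_2,\infty}(\vartheta;\R^2)\setminus\{0\}$.

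Then there are constants $C_0,C>0$ such that
\[
 \inf_{f_N\in\Sigma_{N,M}(\mathbb D_\sigma^{d_1,d_2})}\|f-f_N\|_{\W(U,V)}
 \le CN^{-1/2}\,|U|^{1/p_1}|V|^{1/p_2}\,\|f\|_{\FL(\tilde\omega)}
\]
for all $f\in\FL(\tilde\omega)$, all $M\ge C_0\|f\|_{\FL(\tilde\omega)}$ and all $N\in\mathbf N$.
\end{theorem}

\begin{proof}
We may assume $f\ne0$. The lower bound on $\vartheta$ gives \eqref{eq:S} and $\sigma\in L^1$, hence also \eqref{eq:adm}. We proceed in three steps.

\medskip\noindent
\textbf{Plane Waves from a Bump:}
Fix a complex-valued $g\in C_c^\infty((-1,1)^2)$ with $\int g(s)e^{-\ii(s_1+s_2)}ds=1$, and let $k$ be its kernel from Lemma~\ref{lem:bump}. For $x\in B$ and $\xi\in\R^{d_1}\times\R^{d_2}$, a translation in $s$ gives
\begin{equation}\label{eq:wave}
 e^{\ii\xi\cdot x}=\int_{Q_\xi}g(\xi_1\cdot x_1+s_1,\ \xi_2\cdot x_2+s_2)\,e^{-\ii(s_1+s_2)}\,ds,
\end{equation}
where $Q_\xi:=\{s\in\R^2:|s_i|\le\br{R_i}\br{\xi_i}\text{ for }i=1,2\}$. We may restrict the integral to this rectangle because the integrand vanishes unless $|s_i|\le1+R_i|\xi_i|\le\br{R_i}\br{\xi_i}$ for both $i$.

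\medskip\noindent
\textbf{Representation of the Target:}
We have $f\in L^1$, and $\hat f\in L^1$ by Lemma~\ref{lem:holder}. Insert \eqref{eq:wave} into the inversion formula for $f$, and expand $g$ by Lemma~\ref{lem:bump}. With $\theta=(\xi,s,a,b)$, this yields
\begin{equation}\label{eq:rep}
 f(x)=\int c(\theta)\,h_\theta(x)\,d\theta\qquad\text{for almost all }x\in B,
\end{equation}
where
\begin{align*}
 h_\theta(x)&:=\sigma\big(a_1(\xi_1\cdot x_1+s_1)+b_1,\ a_2(\xi_2\cdot x_2+s_2)+b_2\big),\\
 c(\theta)&:=(2\pi)^{-d/2}\hat f(\xi)\,\chi_{Q_\xi}(s)\,e^{-\ii(s_1+s_2)}\,k(a,b).
\end{align*}
The function $h_\theta$ is a neuron with inner weights $w_i=a_i\xi_i$. We discard the null set of parameters for which one of these is zero. Then \eqref{eq:chain} gives
\begin{equation}\label{eq:v}
 |\partial^\alpha h_\theta|\le S\,v(\theta)\quad\text{for }\alpha\in I,
 \qquad\text{where}\quad v(\theta):=\prod_i\br{a_i}^{n_i}\br{\xi_i}^{n_i}\ge1 .
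\end{equation}
Since $|Q_\xi|=4\br{R_1}\br{R_2}\br{\xi_1}\br{\xi_2}$, the integral of $|c|v$ factors:
\begin{equation}\label{eq:A}
 A:=\int|c|v\,d\theta=\frac{4\br{R_1}\br{R_2}K}{(2\pi)^{d/2}}\,\|f\|_{\mathscr B},
 \qquad K:=\iint\br{a_1}^{n_1}\br{a_2}^{n_2}|k(a,b)|\,da\,db .
\end{equation}
Here $K<\infty$ because $k\in\mathscr S$. In particular, \eqref{eq:rep} converges absolutely, which justifies writing it as a single integral. By Lemma~\ref{lem:holder},
\[
 0<A\le C_0\|f\|_{\FL(\tilde\omega)}
 \qquad\text{with}\qquad
 C_0:=4(2\pi)^{-d/2}\br{R_1}\br{R_2}KC_\omega .
\]

\medskip\noindent
\textbf{Sampling:}
Draw $\theta$ from the probability density $|c|v/A$ and set
\[
 X:=\frac{A\,c(\theta)}{|c(\theta)|\,v(\theta)}\;h_\theta .
\]
Then $\E X=f$ by \eqref{eq:rep}. The derivatives $\partial^\alpha X$, $\alpha\in I$, are jointly measurable by \eqref{eq:chain} and bounded by $AS$ by \eqref{eq:v}. Lemma~\ref{lem:sampling} therefore provides a realization $f_N$ of $N^{-1}\sum_jX_j$ with
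\[
 \|f-f_N\|_{\W(U,V)}\le2rS\,(\#I)\,A\,N^{-1/2}\,|U|^{1/p_1}|V|^{1/p_2}.
\]
As $v\ge1$, each of the $N$ outer weights of $f_N$ has modulus at most $A/N$, so their $\ell_1$-norm is at most $A\le M$. If $f$ is real, we replace them by their real parts, which increases neither this norm nor the error. This proves the theorem with $C:=2rS\,(\#I)\,C_0$.
\end{proof}

\begin{remark}[The Constant]
The numbers $r$, $S$ and $K$ do not involve the dimensions. Moreover, $\#I\le(d_1+1)^{n_1}(d_2+1)^{n_2}$, and $J_i=\pi^{(d_i+1)/2}/\Gamma(\frac{d_i+1}2)$ is bounded in $d_i$. The normalization factor $(2\pi)^{-d/2}$ absorbs the polynomial growth of $\#I$. For fixed $\sigma$, $n_i$, $p_i$, $R_i$ and $c_\omega$, both $C$ and $C_0$ are thus bounded uniformly in $d_1$ and $d_2$. We do not consider orders $n_i$ that grow with $d_i$, which are the subject of the separate result \cite[Proposition 3.10]{AD}.
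\end{remark}

The assumptions on $\sigma$ entered the proof only through \eqref{eq:S} and \eqref{eq:adm}. As a by-product, we can say exactly which bounded activations achieve the rate.

\begin{corollary}[Activation Functions without Decay]\label{cor:nodecay}
Let $U$ and $V$ have non-empty interior, and replace the assumption on $\sigma$ in Theorem~\ref{thm:main} by \eqref{eq:S}. Then the conclusion holds if and only if $\partial_1\partial_2\sigma\neq0$ as a distribution.
\end{corollary}

\begin{proof}
For sufficiency we show that $\partial_1\partial_2\sigma=0$ if \eqref{eq:adm} fails. In that case $\int\sigma\,(\hat\varphi_1\otimes\hat\varphi_2)=0$ for all $\varphi_i\in C_c^\infty(\R\setminus\{0\})$. A bounded function on $\R$ whose Fourier transform is supported in $\{0\}$ is a polynomial, hence constant, and so it annihilates $\psi'$ for every $\psi\in C_c^\infty(\R)$. Apply this first to $t_1\mapsto\int\sigma(t)\hat\varphi_2(t_2)\,dt_2$ and then to $t_2\mapsto\int\sigma(t)\psi_1'(t_1)\,dt_1$. We obtain $\int\sigma\,(\psi_1'\otimes\psi_2')=0$ for all $\psi_i\in C_c^\infty(\R)$, that is, $\partial_1\partial_2\sigma=0$.

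Conversely, let $\partial_1\partial_2\sigma=0$, and let $y$ and $z$ be coordinates of the first and second block. In the interior of $U\times V$, the operator $\partial_y\partial_z$ annihilates every network, and hence every $L^1$-limit of networks. It does not annihilate the function $yz$. It also cannot annihilate a non-zero target with $\hat f\in C_c^\infty$: by analyticity this would force $\partial_y\partial_zf=0$ on $\R^d$, and hence $\hat f=0$. Such targets belong to $\FL(\tilde\omega)$ for every locally bounded $\omega$, so the conclusion fails for all these weights.
\end{proof}

Deleting the second block throughout gives the single-block version of Theorem~\ref{thm:main}. There, condition \eqref{eq:adm} only asks that the bounded function $\sigma$ is not almost everywhere constant. For $n_1=0$, $q_1=1$ and $p_1=2$ this gives the rate $N^{-1/2}$ for all such activations, where \cite[Theorem 4]{SX} gives $N^{-1/4}$ under an additional assumption on $\hat\sigma$.

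\end{document}
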